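# The oracle behind concordance-based variable importance: existence, singularity and efficient inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm-agnostic variable importance compares the best prediction functions, or oracles, that can be built with and without a group of features. For the area under the ROC curve, the oracle is the conditional mean. We ask what the oracle looks like for the concordance index, which extends this measure to non-binary outcomes. We prove that an oracle exists whenever the outcome has a conditional density or mass function. Even in smooth parametric models, however, it can resemble a devil's staircase. If the outcome has four or more ordered levels and its conditional probabilities have a bounded joint density, the optimal rank is a function of these probabilities with zero gradient almost surely and dense discontinuities. The quadratic optimality condition that justifies plug-in inference then fails for every oracle. Nevertheless, we construct a nonparametric efficient estimator of concordance-based importance for ordinal outcomes. It requires a margin condition, uniqueness of the optimal order, and estimation of the conditional probabilities at a rate faster than $n^{-1/4}$.

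**Keywords:** variable importance; concordance index; intransitivity; singular function; efficient estimation.

## 1 Introduction

Williamson, Gilbert, Simon and Carone (2023) measure the importance of features by the predictiveness that an oracle loses when it is denied them. Their inferential theory rests on the observation that a small error in estimating a maximizer should have a quadratic cost. They formalize this as their condition (A1) and verify it for four measures, including the area under the ROC curve (AUC). In each case, the oracle is a simple transformation of the conditional mean.

For ordinal, continuous and time-to-event outcomes, the usual counterpart of the AUC is the concordance index. Like the AUC, it is a standardized V-measure of degree two in the terminology of those authors. However, the relation "tends to have the larger outcome" can now be intransitive (Trybuła, 1961), so no score need order every pair correctly. It is then natural to ask whether the oracle is as regular as the model that defines it, and whether its predictiveness can still be estimated efficiently.

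Earlier descriptions of the oracle concern cases without cycles. These include outcomes with three levels (Uematsu and Lee, 2015), stochastically ordered conditional distributions (Clémençon and Achab, 2017), and several families of survival models (Nowak-Vila, Elgui and Robin, 2023). For cyclic models, the last authors show that the maximizer depends on the feature distribution, and they propose a consistent ranking method. Wolock, Gilbert, Simon and Carone (2025) develop inference on concordance-based importance under censoring. They assume that estimation of the oracle has a second-order effect, and they point out that even its existence has not been settled.

We settle existence without any transitivity assumption. We then show that the oracle is singular in ordinary models, including multinomial logistic and Weibull regression, and that condition (A1) can fail. Finally, for ordinal outcomes, we obtain efficient inference by an argument that does not use this condition.

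Maximizing concordance is a population version of the ranking problem of Kemeny (1959). With randomized scores, it is a quadratic-form transport problem in the sense of Wang and Zhang (2025). In that class, optimal couplings exist by compactness but need not be deterministic. Our reordering arguments are related to the rearrangement of an antisymmetric form used by Haim-Kislev (2019) for convex polytopes.

Section 2 describes the oracle, Section 3 treats inference, and Section 4 discusses limitations. Proofs are collected in the Supplementary Material.

## 2 Variable importance

### 2.1 Data structure and notation

Let $Z=(X,Y)\sim P_0$, with $X\in\mathcal X\subseteq\mathbb R^p$ and $Y$ real and non-degenerate. Primes denote independent copies. We assume that $Y$ given $X=x$ has a density $q_x$ with respect to a fixed $\sigma$-finite measure $\lambda$. A *score* is a Borel function $f:\mathcal X\to\mathbb R$. Giving half credit to tied scores, its concordance index is
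$$V(f,P):=\frac12+\frac{T(f,P)}{2D(P)},$$
where
$$T(f,P):=E_P[\operatorname{sgn}(Y'-Y)\operatorname{sgn}\{f(X')-f(X)\}],\qquad D(P):=P(Y\ne Y').$$
For binary $Y$, this is the AUC. On $L_1(\lambda)$, define the antisymmetric form
$$\omega(a,b):=\iint \operatorname{sgn}(y'-y)\,a(y)b(y')\,\lambda(dy)\lambda(dy'),$$
and set $W(x,x'):=\omega(q_x,q_{x'})$. Then $T(f,P_0)=E_0[W(X,X')\operatorname{sgn}\{f(X')-f(X)\}]$. We call a set $E\subseteq\mathcal X$ *tied* if $W$ vanishes on $E\times E$.

### 2.2 Oracle predictiveness and variable importance

Write $t_0:=\sup_fT(f,P_0)$ and $v_0:=\sup_fV(f,P_0)$. An *oracle* is a score that attains these suprema. For $s\subseteq\{1,\ldots,p\}$, define $v_{0,s}$ in the same way from the remaining features $X_{-s}$. The importance of $X_s$ is $\psi_{0,s}:=v_0-v_{0,s}$.

**Theorem 1.**

(a) *An oracle exists, and no randomized score improves on it.*

(b) *If $f_0$ is an oracle and $X,X^*$ are conditionally independent and identically distributed given $f_0(X)$, then $W(X,X^*)=0$ almost surely.*

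(c) *If $\psi_{0,s}=0$, the conclusion of (b) also holds when the conditioning is on $X_{-s}$.*

By (b), the ties of an oracle can be broken by any injective rule at no cost. A maximizer therefore also exists when ties receive no credit. The time-restricted index of Wolock et al. is covered by merging all event times beyond the horizon into one value.

Part (b) drives our regularity results. The level sets of a regular score are hypersurfaces, and a hypersurface is often too large to be tied. The following condition expresses this.

**(C1)** (*small tied sets*) $\mathcal X$ is open, $X$ has a Lebesgue density, $W$ is continuous, and every tied set has zero $(p-1)$-dimensional Hausdorff measure.

**Theorem 2.** *Under (C1), every oracle $f_0$ is such that $f_0(X)$ has no atoms, and yet $\nabla f_0=0$ at $P_0$-almost every point where $f_0$ is differentiable. In particular, no oracle is Lipschitz on any ball where the density of $X$ is positive.*

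### 2.3 Examples

*Example 1: Weibull regression.* Suppose that $X$ has a density on an open set and that
$$P_0(Y>y\mid X=x)=\exp[-\{y/a(x)\}^{k(x)}],$$
where $x\mapsto(a(x),k(x))$ is continuously differentiable with derivative of rank two. For instance, $\log a$ and $\log k$ may be linear with linearly independent coefficients. We show in Section S2.2 that a tied set contains only countably many parameter values, so (C1) holds. By Theorem 1(c), $\psi_{0,s}>0$ unless $(a(X),k(X))$ is conditionally discrete given $X_{-s}$. In contrast, for normal outcomes with varying mean and variance, the conditional mean is an oracle.

*Example 2: ordinal outcomes.* Let $Y\in\{1,\ldots,K\}$, put $d:=K-1$, and define
$$\mu_0(x):=\big(P_0(Y>k\mid X=x)\big)_{k=1}^{d}.$$
For $K=2$, $\mu_0$ is an oracle. For $K=3$, so is $P_0(Y\ge2\mid X=x)/\{1+P_0(Y=2\mid X=x)\}$, since the difference of its values at $x'$ and $x$ has the sign of $W(x,x')$ (see Uematsu and Lee, 2015). A fourth level changes the picture.

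**Theorem 3.** *Suppose that $K\ge4$ and that $\mu_0(X)$ has a bounded density on $\mathbb R^d$. Let $f_0$ be any oracle, and let $F$ be the distribution function of $f_0(X)$.*

(a) *$F$ is continuous, and $F(f_0(X))=u_0(\mu_0(X))$ almost surely for a coordinatewise nondecreasing function $u_0$. Almost surely, the gradient of $u_0$ at $\mu_0(X)$ exists and is zero. On no ball where the density of $\mu_0(X)$ is positive does $u_0$ agree almost everywhere with a continuous function.*

(b) *There is a constant $c>0$ such that, whenever $f(X)$ falls in a set of $M$ values with probability at least $1/2$,*
$$v_0-V(f,P_0)\ \ge\ c\,M^{-1-1/\lfloor K/2\rfloor}.$$

To see what (b) implies, round $f_0$ down to a multiple of $\delta$. The result $f_\delta$ is uniformly within $\delta$ of $f_0$, and (b) applies with $M=O(1/\delta)$. Hence, for small $\delta$,
$$V(f_0,P_0)-V(f_\delta,P_0)\ \ge\ c'\delta^{3/2}.$$
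Condition (A1) of Williamson et al. would require this loss to be $O(\delta^2)$. Over an unrestricted function class, that condition thus fails for every oracle, in both the supremum and $L_2(P_0)$ norms.

Theorem 3 covers, for example, four-level multinomial logistic regression with three uniformly distributed features and an invertible coefficient matrix. In that model, importance measures based on pointwise derivatives of the optimal rank give every feature the value zero.

## 3 Estimation and inference

### 3.1 A maximized one-step estimator

We continue with Example 2, for any $K\ge2$. Below, $|\cdot|$ is the maximum norm and $\mathbf 1$ is the vector of ones.

For $m\in\mathbb R^d$, set $q_k(m):=m_{k-1}-m_k$, with $m_0=1$ and $m_K=0$. Let $\mathcal S$ be the set of $m$ for which $q(m)$ is a probability vector, and write $w(m,m'):=\omega(q(m),q(m'))$.

A *ranking* is a variable $U$ that is uniform on $[0,1]$ and independent of $Y$ given $X$. Its *curve* $\Gamma:[0,1]\to\mathbb R^K$ has coordinates
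$$\Gamma_k(u):=E\{\operatorname{sgn}(k-Y)\operatorname{sgn}(u-U)\}.$$
The payoff from inserting a new unit with probabilities $m$ at rank $u$ is
$$\ell_\Gamma(u,m):=\sum_{k=1}^Kq_k(m)\Gamma_k(u).$$
Let $h_\Gamma(m)$ be its maximum over $u$, and let $u_\Gamma(m)$ be the smallest maximizer.

For a list $a=(a_1,\ldots,a_n)\in\mathcal S^n$, define
$$t(a):=\max_\sigma\frac1{n^2}\sum_{i,j}w(a_i,a_j)\operatorname{sgn}(\sigma_j-\sigma_i),$$
where $\sigma$ ranges over permutations, and let $\sigma^a$ be the lexicographically first maximizer. Consider the population in which $i$ is uniform on $\{1,\ldots,n\}$ and $Y$ has mass function $q(a_i)$. Let $\Gamma^a$ be the curve of its ranking $(\sigma^a_i-\xi)/n$, where $\xi$ is independent and uniform on $(0,1)$.

Suppose that $Z_1,\ldots,Z_n$ are independent draws from $P_0$, with empirical distribution $P_n$.

**Algorithm 1** (estimation of $v_0$, with tolerance $\epsilon_n>0$).

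1. From independent data, construct an estimator $\mu_n:\mathcal X\to\mathcal S$ of $\mu_0$.
2. Draw $\zeta_1,\ldots,\zeta_n$ independently and uniformly from $[-1,1]$, and set $\tilde\mu_i:=\mu_n(X_i)+\epsilon_n\zeta_i\mathbf 1$.
3. With $\mathcal A_n:=\{a\in\mathcal S^n:\max_i|a_i-\mu_n(X_i)|\le\epsilon_n\}$, compute
$$t_n:=\sup_{a\in\mathcal A_n}\Theta_n(a),\qquad \Theta_n(a):=\frac2n\sum_{i=1}^n\Gamma^a_{Y_i}\big(u_{\Gamma^a}(\tilde\mu_i)\big)-t(a).$$
4. Return $v_n:=1/2+t_n/\{2D(P_n)\}$.

Each $\Theta_n(a)$ is a one-step correction of $t(a)$. Maximizing over $a$ removes the need for the optimal order to converge at any particular rate.

### 3.2 Large-sample properties

We use two conditions on $P_0$ and one on the learner.

**(C2)** (*margin*) There is $\kappa<\infty$ such that, for all $r>0$ and all coordinatewise nondecreasing Borel functions $g:\mathbb R^d\to[0,1]$,
$$E_0\{g(\mu_0(X)+r\mathbf 1)-g(\mu_0(X)-r\mathbf 1)\}\le\kappa r.$$

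**(C3)** (*unique order*) Any two oracles order almost every pair $(X,X')$ in the same way.

**(C4)** (*rate of convergence*) $\epsilon_n=o(n^{-1/4})$, and $\sup_x|\mu_n(x)-\mu_0(x)|\le\epsilon_n$ with probability tending to one.

Under (C2) and (C3), there is a single optimal ranking. Denote its curve by $\Gamma_0$, and set $\gamma_0(x,y):=\Gamma_{0,y}(u_{\Gamma_0}(\mu_0(x)))$.

**Theorem 4.** *If (C2)–(C4) hold, then*
$$v_n-v_0=\frac1n\sum_{i=1}^n\phi_0(Z_i)+o_P(n^{-1/2}),\qquad \phi_0(x,y):=\frac{\gamma_0(x,y)}{D(P_0)}-\frac{t_0\,P_0(Y\ne y)}{D(P_0)^2}.$$
*Moreover, $\phi_0$ is the nonparametric efficient influence function of $P\mapsto\sup_fV(f,P)$ at $P_0$, so $v_n$ is efficient.*

Thus, $v_n$ behaves to first order as if the oracle were known. Averaging over a fixed number of equal folds gives a cross-fitted estimator with the same expansion. The variance of $\phi_0$ is consistently estimated by substituting $t_n$ for $t_0$, $P_n$ for $P_0$, and $\Gamma^a_{Y_i}(u_{\Gamma^a}(\tilde\mu_i))$ for $\gamma_0(Z_i)$, with any $a\in\mathcal A_n$.

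If the conditions also hold for $(X_{-s},Y)$, the difference of the two estimators is efficient for $\psi_{0,s}$. Wald intervals follow when its asymptotic variance is positive. Under zero importance, the two terms can be estimated on separate subsamples, as in Williamson et al.

Condition (C2) holds if $\mu_0(X)$ has a bounded density. It also holds if a single feature has a bounded conditional density, supported on an interval over which it raises every coordinate of $\mu_0$ at a rate bounded away from zero. Condition (C3) is generic when $\mu_0(X)$ has a bounded density: it holds after reweighting $P_0$ by $b(\mu_0(X))$, for a dense $G_\delta$ set of positive continuous functions $b$. These claims are proved in Section S2.3. In particular, Theorem 4 applies to distributions whose oracle is singular.

## 4 Discussion

Concordance-based importance is well defined through an oracle, but smoothness of the model does not make that oracle smooth. Regularity assumptions are therefore better placed on the conditional distribution, and Theorem 4 shows that efficient inference is possible on those terms.

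Several questions remain. Algorithm 1 nests a combinatorial ranking problem inside a further optimization. It establishes what is statistically attainable, and we have not studied its computation or finite-sample performance. Theorem 4 does not cover continuous or censored outcomes. We also do not know whether the exponent in Theorem 3(b) is sharp.

# SUPPLEMENTARY MATERIAL

## S1 Proof of theorems

We drop $P_0$ from $T$ when no confusion can arise, and we allow scores that depend on $X$ and independent noise. Such a score $R$, with distribution function $F$, has the same value of $T$ as the ranking $F(R-)+\xi\{F(R)-F(R-)\}$, which breaks its ties at random. We write $U_f$ for the ranking obtained from $f(X)$.

**Lemma 1.** *Let $E$ be the event that a possibly randomized score falls in a given interval, which may be a point. Put $e(A):=E_0\{q_X1_A(X)1_E\}$. For any Borel sets $A,A'$, the units in $E$ can be reordered among themselves, leaving all other comparisons unchanged, so that pairs within $E$ contribute at least $|\omega(e(A),e(A'))|$ to $T$.*

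*Proof.* Suppose first that $A$ and $A'$ are disjoint, and let $A''$ be the remainder. The block orders $(A,A',A'')$ and $(A'',A,A')$ contribute $2\omega(e(A),e(A'))$ on average. Reversal changes the sign, so some order contributes at least $2|\omega(e(A),e(A'))|$. In general,
$$\omega(e(A),e(A'))=\omega(e(A\setminus A'),e(A'))+\omega(e(A\cap A'),e(A'\setminus A)),$$
and we apply the disjoint case to the term of larger absolute value. ∎

### S1.1 Proof of Theorem 1

**(a)** The couplings of the law of $X$ with the uniform law form a weakly compact set, on which $T$ is continuous. Indeed, replacing $W$ by a bounded continuous approximation in $L_1(P_0\otimes P_0)$ changes $T$ uniformly little, and $U=U'$ has probability zero. Hence an optimal ranking $U$ exists. Write $U=Q(X,\xi)$, where $Q(x,\cdot)$ is the conditional quantile function, and put
$$\sigma_{x,x'}(\xi,\xi'):=\operatorname{sgn}\{Q(x',\xi')-Q(x,\xi)\}.$$

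Let $g(x,\xi)$ be bounded, with $\int g(x,\xi)d\xi=0$ for every $x$. Reweighting the law of $(X,\xi)$ by $1+\epsilon g$ preserves the law of $X$, and so gives another randomized score. Its value is quadratic in $\epsilon$ and maximal at zero. The symmetric bilinear form
$$B(g,\tilde g):=-E\{g(X,\xi)\tilde g(X',\xi')W(X,X')\sigma_{X,X'}(\xi,\xi')\}$$
is therefore positive semidefinite on such functions. Its seminorm satisfies $\|g\|_B\le E|g|$.

Since $L_1(\lambda)$ is separable, we can partition $\mathcal X$ into countably many sets $A_j$ on which $q_x$ has diameter at most $\eta$. Antisymmetry gives $|W(x,x')|\le\|q_x-q_{x'}\|_1$, and so
$$\|g\|_B\le\sum_j\|g1_{A_j}\|_B\le\eta^{1/2}\|g\|_\infty\sum_jP_0(A_j)=\eta^{1/2}\|g\|_\infty .$$
As $\eta$ is arbitrary, the Cauchy–Schwarz inequality shows that $B$ vanishes identically.

Take $g$ and $\tilde g$ to be products of a function of $x$ and a function of $\xi$, with the latter in a countable dense set of centered functions. For almost every $(x,x')$ with $W(x,x')\ne0$, we find that $\sigma_{x,x'}$ is orthogonal to all products of centered functions. It is thus almost everywhere of the form $\alpha(\xi)+\beta(\xi')$. It also takes only the values $\pm1$ almost everywhere, so one summand is constant.

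Suppose that $\beta$ is constant, the other case being symmetric. Since $\sigma_{x,x'}$ is monotone in each argument, there is $c\in[0,1]$ such that it equals $\operatorname{sgn}(c-\xi)$ at every point of $(0,1)^2$ with $\xi\ne c$. Consequently,
$$\int\sigma_{x,x'}(\xi,\xi)\,d\xi=\iint\sigma_{x,x'}(\xi,\xi')\,d\xi\,d\xi'.$$
Multiplying by $W$ and integrating gives $\int T(Q(\cdot,\xi))\,d\xi=T(U)$. The integrand never exceeds $T(U)$. Hence $Q(\cdot,\xi)$ is an oracle for almost every $\xi$, and $T(U)=t_0$.

**(b)** Let $U=U_{f_0}$, let $P^u$ be the law of $X$ given $U=u$, and put $e_A(u):=\int_Aq_x\,P^u(dx)$. Almost every $u$ is a Lebesgue point of the $L_1(\lambda)$-valued functions $e_A$ for all $A$ in a countable generating algebra.

Fix such a $u$. Since $\omega(e_{\mathcal X}(u),e_{\mathcal X}(u))=0$, pairs with both ranks in $[u-\delta,u+\delta]$ contribute $o(\delta^2)$ to $T$. By Lemma 1, they could contribute at least
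$$4\delta^2|\omega(e_A(u),e_{A'}(u))|-o(\delta^2).$$
Optimality forces $\iint_{A\times A'}W\,dP^udP^u=0$ for all $A,A'$ in the algebra. Thus $W=0$ almost everywhere under $P^u\otimes P^u$. Finally, conditioning $X$ on $U_{f_0}$ is the same as conditioning it on $f_0(X)$.

**(c)** If $\psi_{0,s}=0$, then (a) applied to $(X_{-s},Y)$ gives an oracle $f$ that depends only on $X_{-s}$. Let $E_t\subseteq L_1(\lambda)$ be the support of $q_X$ given $f(X)=t$. By (b) and continuity, $\omega$ vanishes on $E_t\times E_t$ for almost every $t$ under the law of $f(X)$. The draws $X$ and $X^*$ share the same score $t$, and both $q_X$ and $q_{X^*}$ belong to $E_t$ almost surely. ∎

### S1.2 Proof of Theorem 2

Let $E_t$ be the support in $\mathcal X$ of $X$ given $f_0(X)=t$. By Theorem 1(b) and continuity of $W$, the set $E_t$ is tied for $t$ outside a Borel null set of the law of $f_0(X)$. On that null set, redefine $E_t$ to be empty.

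The Borel set $A:=\{x:x\in E_{f_0(x)}\}$ has probability one. By (C1),
$$\mathcal H^{p-1}(A\cap\{f_0=t\})=0\quad\text{for every }t.\tag{1}$$
In particular, $f_0(X)$ has no atoms.

The differentiability set of $f_0$ is a countable union of measurable sets $D_j$, on each of which $f_0$ agrees with a Lipschitz function $g_j$ (Federer, 1969, 3.1.8). Their gradients agree almost everywhere on $D_j$. The coarea formula and (1) give
$$\int_{A\cap D_j}\|\nabla g_j\|_2\,dx=\int\mathcal H^{p-1}(A\cap D_j\cap\{f_0=t\})\,dt=0,$$
which proves the claim on the gradient.

If $f_0$ were Lipschitz on a ball where the density is positive, its gradient would vanish almost everywhere on that ball. It would then be constant there, producing an atom. ∎

### S1.3 Proof of Theorem 3

We first record properties of curves that hold for all $K\ge2$. Put $\Delta_k:=\Gamma_{k+1}-\Gamma_k$ and $G_\Gamma:=\sum_{k=1}^d\Delta_k$. Then
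$$\Delta_k(u)=E[1\{Y\in\{k,k+1\}\}\operatorname{sgn}(u-U)],\qquad \ell_\Gamma(u,m)=\Gamma_1(u)+\sum_{k=1}^dm_k\Delta_k(u).$$
Every curve therefore belongs to the class $\mathcal C$ of maps $[0,1]\to[-1,1]^K$ such that:

- each coordinate is 2-Lipschitz;
- each $\Delta_k$ is nondecreasing;
- all difference quotients of $G_\Gamma$ lie in $[2,4]$.

For $\Gamma\in\mathcal C$ and $u>v$, the difference $\ell_\Gamma(u,m)-\ell_\Gamma(v,m)$ is nondecreasing in $m$ and strictly increasing along $\mathbf 1$. Hence $u_\Gamma$ is coordinatewise nondecreasing, and
$$\text{every maximizer of }\ell_\Gamma(\cdot,m)\text{ lies in }[u_\Gamma(m),u_\Gamma(m+r\mathbf 1)]\text{ for all }r>0.\tag{2}$$

**Lemma 2.** *An optimal ranking $U$ with curve $\Gamma$ maximizes $\ell_\Gamma(\cdot,\mu_0(X))$ almost surely. Under (C2), $U=u_\Gamma(\mu_0(X))$ almost surely.*

*Proof.* Replace $U$ by $u_\Gamma(\mu_0(X))$ with probability $\epsilon$. The derivative of $T$ at $\epsilon=0$ is
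$$2E\{h_\Gamma(\mu_0(X))-\ell_\Gamma(U,\mu_0(X))\},$$
and it cannot be positive. This proves the first claim. By (2) and (C2), $E|U-u_\Gamma(\mu_0(X))|\le\kappa r$ for every $r>0$, which proves the second. ∎

A vector $z$ in the kernel of $\omega$ satisfies $z_k+z_{k+1}=0$ for all $k$, as is seen by subtracting consecutive rows of its matrix. The kernel thus has dimension at most one. Since an antisymmetric form has even rank, the rank of $\omega$ is $2l$, where $l:=\lfloor K/2\rfloor$.

**(a)** Condition (C2) holds by Section S2.3. Let $\Gamma$ be the curve of $U_{f_0}$, and put $u_0:=u_\Gamma$. By Lemma 2, $U_{f_0}=u_0(\mu_0(X))$. No random tie-breaking can then be involved, so $F$ is continuous and $U_{f_0}=F(f_0(X))$.

A subspace on which $\omega$ vanishes has dimension at most $K-l$. A set that is tied for $w$ therefore lies in an affine space of dimension at most $K-l-1\le d-2$. Thus (C1) holds for the feature vector $\mu_0(X)$, and $u_0$ is an oracle for this vector. Coordinatewise monotone functions are differentiable almost everywhere (Chabrillac and Crouzeix, 1987), so Theorem 2 gives the claim on the gradient.

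Suppose now that $u$ is continuous and equals $u_0$ almost everywhere on an open ball $B$ where the density is positive. By continuity, $u(m)$ maximizes $\ell_\Gamma(\cdot,m)$ for every $m\in B$. Call $t$ *good* if it is interior to the interval $u(B)$ and $\Gamma$ is differentiable at $t$. Because $u_0(\mu_0(X))$ is uniform, $u(m)$ is good for almost every $m\in B$.

For good $t$, the set $B\cap\{u=t\}$ is contained in the hyperplane
$$H_t:=\{m:\partial_u\ell_\Gamma(t,m)=0\},$$
whose normal $\Delta'(t)$ is nonzero and nonnegative. This level set disconnects $B$, which no proper subset of $B\cap H_t$ does. It therefore equals $B\cap H_t$.

Place the origin at the center of $B$, and write $m=y+b\mathbf 1$ with $y\perp\mathbf 1$. Then $H_t$ is the graph $b=a_t(y)$ of an affine function with slope at most one. Let $B'$ be a concentric ball of small radius $r$, and consider only good values in $u(B')$. Their graphs over $\{\|y\|_2\le2r\}$ lie in $B$, and so are disjoint. For two such values, $a_t-a_{t'}$ is affine with no zero on this set. It follows that
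$$|a_t(y)-a_{t'}(y)|\le\tfrac32|a_t(0)-a_{t'}(0)|\qquad\text{for }\|y\|_2\le r.$$
The map $\Phi:(y,a_t(0))\mapsto(y,a_t(y))$, for $\|y\|_2\le r$, is thus Lipschitz. Its range contains almost all of $B'$.

By (1), some Borel set $A$ of full measure in $B$ meets each $B\cap H_t$ in an $\mathcal H^{d-1}$-null set. Fubini's theorem shows that $\Phi^{-1}(A)$ is null. Lipschitz maps preserve null sets, so $A\cap B'$ is null, a contradiction.

**(b)** Let $E=\{f(X)=t\}$ have probability $\pi>0$. Since $\mu_0(X)$ has a density,
$$N(y):=E_0(|\langle y,q_X\rangle|\mid E)$$
is a norm on $\mathbb R^K$. Its dual unit ball is $\{E_0[g(X)q_X\mid E]:|g|\le1\}$. By Auerbach's lemma, there are biorthogonal bases $(y_i)$ and $(b_i)$ such that $N(y_i)=1$ and each $b_i$ lies in this dual ball.

We have $q_X=\sum_i\langle y_i,q_X\rangle b_i$. By Markov's inequality, with conditional probability at least $1/2$, the vector $q_X$ lies in
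$$\Pi:=2K\operatorname{conv}\{\pm b_1,\ldots,\pm b_K\}.$$
The density bound shows that $\Pi$ meets the probability simplex in a set of $d$-dimensional volume $\gtrsim\pi$. It also contains the cone joining this set to the origin. Hence $|\det(b_1,\ldots,b_K)|\gtrsim\pi$.

It follows that some $2l$ of the $b_i$, projected onto the orthogonal complement of the kernel of $\omega$, have determinant $\gtrsim\pi$ in absolute value. For even $K$ this is immediate. For odd $K$, expand the determinant along the kernel coordinate and use $\|b_i\|_1\le1$. For these $2l$ vectors,
$$\det\{\omega(b_i,b_j)\}\gtrsim\pi^2,$$
so some entry has absolute value $\gtrsim\pi^{1/l}$.

A function bounded by one is an average of differences of indicators. There are consequently sets $A,A'$ with $|\omega(e(A),e(A'))|\gtrsim\pi^{2+1/l}$, in the notation of Lemma 1. Pairs within $E$ contribute nothing to $T(f)$. Applying Lemma 1 to each of the $M$ level sets, with probabilities $\pi_1,\ldots,\pi_M$, and then Jensen's inequality, gives
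$$t_0-T(f)\ \gtrsim\ \sum_{i=1}^M\pi_i^{2+1/l}\ \ge\ M(2M)^{-2-1/l}.\qquad∎$$

### S1.4 Proof of Theorem 4

For a nonempty compact set $J\subseteq[0,1]$, define $h_{\Gamma,J}$ and $u_{\Gamma,J}$ as before, but maximizing only over $J$. The next lemma is proved in Section S2.1.

**Lemma 3.** *There is $\rho=\rho(K)<1$ with the following property. Let $(m,y)$ be a random element of $[-3,4]^d\times\{1,\ldots,K\}$, where $m$ satisfies the inequality in (C2). Then the three classes*
$$\{h_{\Gamma,J}(m)\},\qquad\{u_{\Gamma,J}(m)\},\qquad\{\Gamma_y(u_{\Gamma,J}(m))\},$$
*indexed by $\Gamma\in\mathcal C$ and $J$, have $L_2$ bracketing entropy at most $C\delta^{-2\rho}$ for $0<\delta\le1$. For $J=[0,1]$, these functions are uniformly continuous in $\Gamma$, from the supremum norm to $L_2$. The constant and the modulus of continuity depend only on $K$ and $\kappa$.*

We combine this with Lemma 19.36 of van der Vaart (2000). For a class bounded by $b$, with $L_2$ norms below $\delta$ and bracketing integral $\mathcal J(\delta)$, that result gives
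$$E^*\sup_g n^{1/2}|(P_n-P)g|\ \lesssim\ \mathcal J(\delta)\{1+b\,\mathcal J(\delta)/(\delta^2n^{1/2})\}.\tag{3}$$
The three empirical processes are thus bounded in probability and asymptotically equicontinuous. This remains true if the law varies with $n$ while $\kappa$ stays fixed. Suprema are understood in outer probability where necessary.

Write $\epsilon=\epsilon_n\le1$, and condition on training data for which $\sup_x|\mu_n-\mu_0|\le\epsilon$. Put $m_i:=\mu_0(X_i)$ and $\mathbf m:=(m_1,\ldots,m_n)$, so that $\mathbf m\in\mathcal A_n$. Let $\nu$ be the law of $\mu_0(X)$, and let $\nu_n$ be its empirical version. For a vector of scores $\sigma$, define
$$T_n(\sigma):=n^{-2}\sum_{i,j}w(m_i,m_j)\operatorname{sgn}(\sigma_j-\sigma_i).$$

By Lemma 2 and (C3), the only optimal ranking is $U_0=u_{\Gamma_0}(\mu_0(X))$. Write $h_0:=h_{\Gamma_0}$, so that $\nu h_0=t_0$. Ordering the sample by $u_{\Gamma_0}(m_i)$ and using the Hoeffding decomposition gives
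$$t(\mathbf m)\ge t_0+2(\nu_n-\nu)h_0+o_P(n^{-1/2}).\tag{4}$$

**Step 1: qualitative stability.** Consider joint laws of $(m,U)$ on $\mathcal S\times[0,1]$ with $U$ uniform. Suppose that their first marginals converge weakly to $\nu$, and that $\liminf T\ge t_0$. By continuity of $T$, every limit point is an optimal ranking. The laws therefore converge to that of $(\mu_0(X),U_0)$. Their curves converge to $\Gamma_0$ pointwise, and hence uniformly.

For $a\in\mathcal A_n$, we have $|a_i-m_i|\le2\epsilon$ and $t(a)\ge t(\mathbf m)-O(\epsilon)$. Together with (4), the preceding paragraph gives
$$\sup_{a\in\mathcal A_n}\|\Gamma^a-\Gamma_0\|_\infty=o_P(1).\tag{5}$$

**Step 2: a quadratic bound for a fixed curve.** Let $|m'-m|\le2\epsilon$, let $u$ maximize $\ell_\Gamma(\cdot,m')$, and put $v=u_\Gamma(m)$. Using $\ell_\Gamma(v,m')\le\ell_\Gamma(u,m')$ and then (2), we obtain
$$\begin{aligned}0\le h_\Gamma(m)-\ell_\Gamma(u,m)&\le\sum_k(m_k-m'_k)\{\Delta_k(v)-\Delta_k(u)\}\\&\le8\epsilon\,\{u_\Gamma(m+3\epsilon\mathbf 1)-u_\Gamma(m-3\epsilon\mathbf 1)\}.\end{aligned}\tag{6}$$
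By (C2), the last expression has $\nu$-mean $O(\epsilon^2)$. By Lemma 3, its $\nu_n$-mean is $O(\epsilon^2)+O_P(\epsilon n^{-1/2})$. Both bounds are uniform over $\mathcal C$.

**Step 3: expansion of the criterion.** Fix $a\in\mathcal A_n$ and write $\Gamma=\Gamma^a$. A score with ties has the average value of the permutations that refine it. By Theorem 1(a), the ranking that defines $\Gamma^a$ is thus optimal in its finite population. By Lemma 2 and continuity, $\bar u_i:=(\sigma^a_i-1/2)/n$ maximizes $\ell_\Gamma(\cdot,a_i)$.

Expanding the bilinear form around $q(a_i)$ and applying (6) gives, uniformly in $a$,
$$\begin{aligned}T_n(\sigma^a)&=\frac2n\sum_i\ell_\Gamma(\bar u_i,m_i)-t(a)+O(\epsilon^2)\\&=2\nu_nh_\Gamma-t(a)+o_P(n^{-1/2}).\end{aligned}\tag{7}$$

Regard $\zeta$ as part of the data unit. Put $\tilde\mu:=\mu_n(X)+\epsilon\zeta\mathbf 1$ and $\gamma_\Gamma:=\Gamma_Y(u_\Gamma(\tilde\mu))$. By (6), $P_0\gamma_\Gamma=\nu h_\Gamma+O(\epsilon^2)$. Combining this with (7) yields
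$$\Theta_n(a)=T_n(\sigma^a)-2(\nu_n-\nu)h_{\Gamma^a}+2(P_n-P_0)\gamma_{\Gamma^a}+o_P(n^{-1/2}).\tag{8}$$

The vector $\tilde\mu$ satisfies (C2) with constant $2\kappa$. Indeed, for $g$ as in (C2) and $\varphi(b):=E_0g(\mu_n(X)+b\mathbf 1)$, we have $\varphi(b+\epsilon)-\varphi(b-\epsilon)\le2\kappa\epsilon$. Hence
$$E\{g(\tilde\mu+r\mathbf 1)-g(\tilde\mu-r\mathbf 1)\}=\frac1{2\epsilon}\int_{-r}^r\{\varphi(b+\epsilon)-\varphi(b-\epsilon)\}\,db\le2\kappa r.$$

Lemma 3 and (5) now allow us to replace $\Gamma^a$ by $\Gamma_0$ in both empirical process terms of (8). By (C2), $P_0(\gamma_{\Gamma_0}-\gamma_0)^2=O(\epsilon)$, so we may also replace $\gamma_{\Gamma_0}$ by $\gamma_0$. Finally, $\sup_aT_n(\sigma^a)=t(\mathbf m)$ because $\mathbf m\in\mathcal A_n$. We conclude that
$$t_n=t(\mathbf m)-2(\nu_n-\nu)h_0+2(P_n-P_0)\gamma_0+o_P(n^{-1/2}).\tag{9}$$

**Step 4: the reverse of (4).** Set $M:=\lceil n^{1/2}\log n\rceil$. Among the maximizers of $T_n$ over $\{1,\ldots,M\}^n$, choose $\hat\sigma$ with the least coordinate sum. Grouping an optimal permutation into consecutive blocks shows that $T_n(\hat\sigma)\ge t(\mathbf m)-2/M$.

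Let $\Gamma$ be the curve of $\hat\sigma$ in the population $\mathbf m$, with ties broken at random. Each nonempty stratum of $\hat\sigma$ occupies an interval of ranks. Let $J$ be the set of midpoints of these intervals.

Since $w(m_i,m_i)=0$, moving unit $i$ from the stratum with midpoint $c$ to that with midpoint $c'$ changes $T_n$ by exactly
$$\frac2n\{\ell_\Gamma(c',m_i)-\ell_\Gamma(c,m_i)\}.$$
By the choice of $\hat\sigma$, the function $\hat u:=u_{\Gamma,J}$ therefore sends each $m_i$ to the midpoint of its own stratum.

The value of the score $\hat u$ is quadratic in the law of $m$. Expanding it around $\nu_n$ gives
$$t_0\ \ge\ T(\hat u\circ\mu_0)=T_n(\hat\sigma)-2(\nu_n-\nu)h_{\Gamma,J}+R_n.\tag{10}$$
Here $R_n=2\sum_{c<c'}\omega(e_c,e_{c'})$, with $e_c:=(\nu_n-\nu)[q\,1\{\hat u=c\}]$. Thus
$$|R_n|\le2\Big(\sum_c\|e_c\|_1\Big)\max_{c'}\Big\|\sum_{c<c'}e_c\Big\|_1.\tag{11}$$

The sum in (11) is at most $2\sum_k\sup_A|(\nu_n-\nu)q_k1_A|$. Here $A$ ranges over unions of cells of partitions defined by the smallest maximizer among at most $M$ affine functions. The trace of such a set on $n$ points is determined by a subset of the cells and by the signs of $nM^2$ linear forms in $MK$ variables. There are at most $2^M(2nM^2+1)^{MK}$ such traces. Symmetrization and the finite-class maximal inequality give
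$$\sum_c\|e_c\|_1=O_P\{(M\log n/n)^{1/2}\}=O_P(n^{-1/4}\log n).$$

Each partial sum in (11) has the form $(\nu_n-\nu)[q\,1\{\hat u\le b\}]$, where $b$ is an endpoint of a rank interval. A stratum whose midpoint is within $\eta$ of $b$ has its whole interval within $2\eta$ of $b$. Hence $\nu_n(|\hat u-b|\le\eta)\le4\eta$.

Let $\chi_b$ equal one up to $b$ and zero from $b+\eta$ onward, and be linear in between. Then $\chi_{b-\eta}\le1\{\cdot\le b\}\le\chi_b$. By Lemma 3, the class of all functions $q_k\,\chi_b(u_{\Gamma,J})$ has bracketing entropy $O\{(\eta\delta)^{-2\rho}\}$. Taking $\eta=n^{-1/(2+2\rho)}$ and using (3), we find that the maximum in (11) is
$$O_P(\eta+\eta^{-\rho}n^{-1/2})=O_P(n^{-1/(2+2\rho)}).$$
Since $\rho<1$, it follows that $R_n=o_P(n^{-1/2})$.

By (4) and Step 1, $\Gamma\to\Gamma_0$ in probability, so $h_{\Gamma,J}\le h_0+o_P(1)$ uniformly on $\mathcal S$. Also,
$$\nu h_{\Gamma,J}=\nu_nh_{\Gamma,J}+o_P(1)=T_n(\hat\sigma)+o_P(1)\ge\nu h_0-o_P(1).$$
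These two facts give $h_{\Gamma,J}\to h_0$ in $L_1(\nu)$, and by boundedness in $L_2(\nu)$. Equicontinuity lets us replace $h_{\Gamma,J}$ by $h_0$ in (10). Hence equality holds in (4), and (9) becomes
$$t_n-t_0=2(P_n-P_0)\gamma_0+o_P(n^{-1/2}).$$
The influence function of $D(P_n)$ is $2\{P_0(Y\ne y)-D(P_0)\}$, so the delta method gives the stated expansion. Lemma 3 and (5) also give $\sup_aP_n(\gamma_{\Gamma^a}-\gamma_0)^2=o_P(1)$, which justifies the variance estimator.

**Step 5: efficiency.** Let $dP_\theta=(1+\theta g)\,dP_0$, with $g$ bounded and centered. Denote by $\Gamma^f$ the curve of $U_f$ under $P_0$. Uniformly in $f$,
$$T(f,P_\theta)=T(f,P_0)+2\theta E_0\{g(Z)\Gamma^f_Y(U_f)\}+O(\theta^2).$$

An oracle $f_\theta$ for $P_\theta$ thus satisfies $T(f_\theta,P_0)\to t_0$ as $\theta\to0$. By Step 1, its curve tends to $\Gamma_0$, and $(\mu_0(X),U_{f_\theta})$ converges in law to $(\mu_0(X),U_0)$. Approximating $u_{\Gamma_0}$ in $L_1(\nu)$ by continuous functions then shows that $E_0|U_{f_\theta}-U_0|\to0$.

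Evaluate the last display at $f_0$ for a lower bound and at $f_\theta$ for an upper bound. This gives
$$\sup_fT(f,P_\theta)=t_0+2\theta P_0(g\gamma_0)+o(\theta).$$
Bounded centered functions are dense in the nonparametric tangent space. The chain rule therefore identifies $\phi_0$ as the efficient influence function. ∎

## S2 Additional technical details

### S2.1 Proof of Lemma 3

Using only the Lipschitz property of the curves would lead to the borderline exponent $\rho=1$, which is not enough. We gain a power by showing that few points of a curve are needed to approximate its convex hull. The pigeonhole argument adapts the cube lemma of Szemerédi (1969).

**Step 1: exposed sets are small.** Call a finite set $S\subseteq\Gamma([0,1])$ *$\delta$-exposed* if each of its points is at distance more than $\delta$ from the convex hull of the others. We claim that, for $\delta\le1$,
$$\#S\le C\delta^{-\rho_1},\qquad\rho_1:=1-(K+1)^{-K}.$$

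Starting from $S_0=S$, we construct nested sets $S_j$ of sizes $N_j$, and put $\Lambda_j:=3/(N_j\delta)$. The curve has length at most two, so $\Lambda_j\ge1$.

If $N_j\ge2$, form $\lfloor N_j/2\rfloor$ disjoint pairs of points of $S_j$ that are consecutive along the curve. At least half of these pairs have a difference of norm at most $4\Lambda_j\delta$. Round these differences to a grid of mesh $\delta/(2K+2)$, which leaves at most $(C\Lambda_j)^K$ possible values. Let $v_{j+1}$ be the most frequent value, and let $S_{j+1}$ consist of the first members of the pairs with this value. Then $\Lambda_{j+1}\le C\Lambda_j^{K+1}$.

Suppose that $N_0,\ldots,N_K\ge2$, and pick $z\in S_{K+1}$. In passing from $S_j$ back to $S_{j-1}$, we may either keep the current point or move to its partner. This produces distinct points $z_\alpha\in S$, indexed by $\alpha\in\{0,1\}^{K+1}$, with
$$\Big|z_\alpha-z-\sum_j\alpha_jv_j\Big|\le\delta/2.$$
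The $K+1$ vectors $v_j$ are linearly dependent, say $\sum_jc_jv_j=0$ with $\sum_j|c_j|=1$. Take $\alpha_j=1\{c_j<0\}$, and let $\alpha^{(j)}$ be $\alpha$ with coordinate $j$ flipped. Then
$$\Big|z_\alpha-\sum_j|c_j|\,z_{\alpha^{(j)}}\Big|\le\delta,$$
which contradicts exposure. Hence $N_j=1$ for some $j\le K$. This gives $3/\delta\le C\Lambda_0^{(K+1)^K}$, and the claim follows.

**Step 2: entropy of the hulls.** Start with a $\delta$-net $S$ of $\Gamma(J)$, of size $O(1/\delta)$. While $\#S>2C\delta^{-\rho_1}$, Step 1 shows that at least half of its points are within $\delta$ of the hull of the others. By Carathéodory's theorem, each such point needs at most $K+1$ others as witnesses.

Mark every point independently with probability $1/2$. Delete each such point if it is marked and all its witnesses are unmarked. Some outcome deletes a fraction at least $2^{-K-3}$ of $S$, and the hull moves by at most $\delta$.

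After $O(\log(1/\delta))$ rounds, $O(\delta^{-\rho_1})$ points remain. Their hull is within $O(\delta\log(1/\delta))$ of that of $\Gamma(J)$. Round these points to a $\delta$-grid. Since $h_{\Gamma,J}(m)$ is the support function of the hull evaluated at $q(m)$, the class $\{h_{\Gamma,J}\}$ has supremum-norm entropy $O(\delta^{-\rho_2})$ on $[-4,5]^d$, for any $\rho_2\in(\rho_1,1)$.

**Step 3: brackets.** For small $\delta$, partition the pairs $(\Gamma,J)$ into cells within which the functions $h$ differ by at most $\delta^2$ and the curves by at most $\delta$. The logarithm of the number of cells is $O(\delta^{-2\rho_2}+\delta^{-1})=O(\delta^{-2\rho_2})$.

Let $u$ and $\tilde u$ be the maximizer maps of two members of a cell. Note that $G_\Gamma(u_{\Gamma,J}(m))$ is a subgradient at zero of the convex function $b\mapsto h_{\Gamma,J}(m+b\mathbf 1)$. Comparing difference quotients, and using that $G_\Gamma$ has slope at least two, gives
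$$\tilde u(m-r\mathbf 1)-\delta^2/r-\delta\ \le\ u(m)\ \le\ \tilde u(m+r\mathbf 1)+\delta^2/r+\delta,\qquad0<r\le1.$$
Optimize each side over rational $r$ and truncate to $[0,1]$. This gives a bracket for the cell, whose width we denote by $\mathsf w(m)$.

For $\eta\in[8\delta,1]$, take $r$ between $8\delta^2/\eta$ and twice this value. The map $\tilde u$ is monotone, so (C2) and Markov's inequality give $P(\mathsf w>\eta)\le32\kappa\delta^2/\eta^2$. Hence $E\mathsf w^2\lesssim\delta^2\log(1/\delta)$.

Within the same cell, the functions $\Gamma_y(u(m))$ differ by at most $\delta+2\mathsf w(m)$. Any $\rho\in(\rho_2,1)$ absorbs the logarithm and gives the stated entropy bounds. The same inequalities prove the continuity claim, since $|h_\Gamma-h_{\tilde\Gamma}|\lesssim\|\Gamma-\tilde\Gamma\|_\infty$ on $[-4,5]^d$. ∎

### S2.2 Verification of condition (C1) for Example 1

Define $H(c,r):=\int_0^\infty\exp(-t-ct^r)\,dt$ for $c>0$ and $0\le r<1$. This function is continuously differentiable, is analytic for $r>0$, and has $\partial_cH<0$. Let $L(r)$ be the logarithm of the solution $c$ of $H(c,r)=1/2$. By the implicit function theorem, $L$ is analytic on $(0,1)$, and
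$$L(0)=\log\log2,\qquad L'(0)=-\int_0^\infty e^{-t}\log t\,dt=0.577\ldots.$$

Two Weibull laws with the same shape are tied only if they coincide. If $k'<k$, then $P(Y'>Y)=H((a/a')^{k'},k'/k)$. The two laws are therefore tied exactly when
$$\log(a/a')=L(k'/k)/k'.$$
Three mutually tied laws with shapes $k_1>k_2>k_3$ must then satisfy
$$r'L(r)+L(r')=L(rr'),\qquad r=k_2/k_1,\quad r'=k_3/k_2.$$

Suppose that a tied set contained uncountably many parameter values. Three disjoint compact intervals would each contain infinitely many of its shapes. By analyticity in each shape separately, the identity would hold for all $r,r'\in(0,1)$. Letting $r\to0$ would give $L(r')=(1-r')\log\log2$. This would imply $L'(0)=0.366\ldots$, a contradiction.

A tied set is thus contained in countably many fibers of $(a,k)$. Each fiber is a manifold of dimension $p-2$, so (C1) holds. ∎

### S2.3 Verification of conditions (C2) and (C3)

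For a nondecreasing function $\varphi:\mathbb R\to[0,1]$, we have $\int\{\varphi(b+r)-\varphi(b-r)\}\,db\le2r$. If $\mu_0(X)$ has a bounded density, (C2) follows by applying this along lines parallel to $\mathbf 1$.

Suppose instead that $x_1$ raises every coordinate of $\mu_0$ at rate at least $c$ on an interval carrying its bounded conditional density. Extend $\mu_0$ beyond this interval with slope $c$, and put $\varphi(x_1):=g(\mu_0(x))$ with the other features fixed. The integrand in (C2) is at most $\varphi(x_1+r/c)-\varphi(x_1-r/c)$, so (C2) again follows.

For (C3), suppose that $\nu$ has a bounded density. For $b\in C(\mathcal S)$, define
$$\Psi(b):=\sup_fE_0\big[b(\mu_0(X))\,b(\mu_0(X'))\,W(X,X')\operatorname{sgn}\{f(X')-f(X)\}\big].$$
Each quadratic form in this supremum is bounded in absolute value by $\nu b^2$. Hence $\Psi(b)+\nu b^2$ is convex and continuous. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set. The same therefore holds for $\Psi$.

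Fix a positive $b$ in this set, and take any oracle of the reweighted distribution, with curve $\Gamma$. Its quadratic form touches $\Psi$ from below at $b$. By Lemma 2, the derivative of $\Psi$ at $b$ is consequently $g\mapsto2(\nu b)\,\nu(gh_\Gamma)$.

All oracles thus give the same function $h_\Gamma$ almost everywhere under $\nu$. Lipschitz functions that agree on a set have the same gradient almost everywhere on it. Hence all oracles give the same derivative along $\mathbf 1$, which is $G_\Gamma\circ u_\Gamma$. Since $G_\Gamma$ is strictly increasing, they induce the same order. ∎
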